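# A Short Proof of Asymptotic Normality for Nested Risk Estimators under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input parameters of a simulation are fitted to data, the mean response is itself uncertain, and its Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) can be estimated by nested simulation. Zhu, Liu and Zhou showed that, with $N$ outer scenarios and $M$ inner samples, the two estimators are asymptotically normal at rate $\sqrt N$ exactly when $N/M^2$ has a finite limit. Their argument uses separate bias expansions for VaR and CVaR, together with almost sure Bahadur representations that are uniform in $M$. In this paper, we prove the whole theorem under the same assumptions from one exact identity and the central limit theorem for i.i.d. variables. We also give a short, separate proof of strong consistency that needs no joint density.

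## 1. Introduction and Motivation

The output of a stochastic simulation is random for two reasons. The input parameters are known only through data (*input uncertainty*), and the system is noisy even when they are fixed (*stochastic uncertainty*). For example, a hospital may simulate its mean waiting time using an arrival rate fitted to a few weeks of records. To learn how bad that mean could plausibly be, it draws $N$ arrival rates, averages $M$ replications at each, and computes the empirical VaR and CVaR of the $N$ averages. The outer layer then contributes a sampling error of order $1/\sqrt N$, and the inner layer a bias of order $1/M$.

The main theorem of Zhu, Liu and Zhou [2020, Theorem 3.6] gives the limit law of the combined error. Their proof passes through the exact VaR and CVaR of the noisy inner average. It takes four lemmas: convergence of the noisy density and its derivative, an expansion of the noisy VaR, an expansion of the noisy CVaR, and almost sure Bahadur representations with remainders uniform in $M$.

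In this paper, we work at the true VaR throughout, so the noisy VaR, CVaR and density never appear. There are three simplifications.

1. Both bias terms come from one exact identity. Its value gives the CVaR bias, and its derivative gives the VaR bias.
2. Each estimator is reduced to a sample average at a deterministic threshold. The only limit theorems needed are the i.i.d. central limit theorem (CLT) and Slutsky's lemma. We use no Bahadur representation, empirical process theory or triangular-array CLT.
3. The error is measured in units of $1/\sqrt N+1/M$, which covers every growth regime at once. Necessity then follows from the same computation, because the CVaR bias is strictly positive.

Besides Zhu et al. [2020], the closest work is Gordy and Juneja [2010], to whom the joint density assumption and the bias constants are due. Lee [1998] studied nested quantile estimation earlier, and Zhang et al. [2022] give a CLT for nested estimators in a unified framework. Jochmans and Weidner [2018, Proposition 2] obtain the same VaR limit for location-scale noise and a three times differentiable density. Glynn et al. [2020] give a simple CLT for estimated functions at estimated points, with CVaR as an application. Liang et al. [2026] prove a CLT for a different, debiased nested CVaR estimator. Our comparison is with Zhu et al. [2020] because theirs is the only proof we know of the complete statement, including necessity.

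Our individual tools are classical. Turning a quantile event into an event about the empirical distribution function is the textbook route to the quantile CLT [Serfling 1980, Section 2.3.3]. The convex function behind CVaR is that of Rockafellar and Uryasev [2000]. The CVaR remainder is also bounded by a product of two errors in Sun and Hong [2010] and Zhu et al. [2020]. Our identity is the expectation of Taylor's formula for $x^+$, a form of the identity of Knight [1998]. Integral remainders of the same shape occur in Giorgi et al. [2018, Section 5.1]. What we contribute is the way these tools are combined.

Section 2 sets up the estimators, Section 3 states the results, and Section 4 concludes. The proof of the main theorem is in Appendices B and C and does not use Appendix A.

## 2. Risk Measures of Mean Response and Their Estimators

### 2.1. Formulation

Let $\theta$ be the input parameter, drawn from a belief distribution, and let $h(\theta;\xi)$ be a square-integrable response with simulation noise $\xi$. Put

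$$X=H(\theta)=\mathbb E[h(\theta;\xi)\mid\theta],\qquad \tau_\theta^2=\operatorname{Var}[h(\theta;\xi)\mid\theta],\qquad \tau^2=\mathbb E[\tau_\theta^2].$$

Let $F$ be the distribution function of $X$, and fix $0<\alpha<1$. The VaR and CVaR of the mean response are

$$v=\inf\{t:F(t)\ge\alpha\},\qquad c=R(v),\qquad\text{where } R(t)=t+\frac{\mathbb E(X-t)^+}{1-\alpha}.$$

### 2.2. Nested Estimation of VaR and CVaR

Given $\theta$, let $\xi_1,\xi_2,\dots$ be i.i.d. copies of the noise. Define the inner average and its normalized error by

$$Y=\widehat H_M(\theta)=\frac1M\sum_{j=1}^M h(\theta;\xi_j),\qquad \bar{\mathcal E}_M=\sqrt M\,(Y-X).$$

Then

$$\mathbb E[\bar{\mathcal E}_M\mid\theta]=0,\qquad \mathbb E[\bar{\mathcal E}_M^2\mid\theta]=\tau_\theta^2,\qquad \mathbb E(Y-X)^2=\tau^2/M. \tag{2.1}$$

Independent copies $(\theta_i,\xi_{i1},\xi_{i2},\dots)$ of this experiment give i.i.d. pairs $(X_i,Y_i)$, of which only the $Y_i$ are observed. Set

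$$\widetilde F(t)=\frac1N\sum_{i=1}^N\mathbf 1\{Y_i\le t\},\qquad \widetilde R(t)=t+\frac1{(1-\alpha)N}\sum_{i=1}^N(Y_i-t)^+ .$$

The nested VaR estimator $\widetilde v$ is the $\lceil\alpha N\rceil$-th smallest of $Y_1,\dots,Y_N$, and the nested CVaR estimator is $\widetilde c=\widetilde R(\widetilde v)$. The function $\widetilde R$ is convex and piecewise linear. Writing $\widetilde R'$ for its right derivative, we read off from the definitions that

$$\widetilde v\le t\iff\widetilde F(t)\ge\alpha,\qquad\qquad \widetilde R'(t)=\frac{\widetilde F(t)-\alpha}{1-\alpha}. \tag{2.2}$$

In particular, $\widetilde v$ minimizes $\widetilde R$.

## 3. Asymptotic Analysis of the Nested Estimators

We keep the names that Zhu et al. [2020] give to the two sets of conditions.

**Assumption 3.1. Weak Assumption.**

(i) $\mathbb E[h^2(\theta;\xi)]<\infty$.

(ii) $X$ has a density $f$ that is continuous and positive at $v$.

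**Assumption 3.2. Strong Assumption.** In addition to Assumption 3.1:

(i) For every $M$, the pair $(X,\bar{\mathcal E}_M)$ has a density $p_M(x,e)$ that is everywhere twice differentiable in $x$.

(ii) For $k=0,1,2$ there are functions $g_{k,M}$ with $|\partial_x^kp_M(x,e)|\le g_{k,M}(e)$ for all $(x,e)$, and

$$\sup_M\int|e|^r g_{k,M}(e)\,de<\infty\qquad\text{for }0\le r\le4.$$

Including Assumption 3.1 here adds nothing to the hypotheses of Zhu et al. They too take the Strong Assumption to entail the Weak one, and their theorem divides by $f(v)$.

### 3.1. Consistency

Zhu et al. [2020, Theorems 3.3 and 3.4] state consistency with iterated limits under the Weak Assumption, and with simultaneous limits under the Strong Assumption. The Weak Assumption is in fact enough for simultaneous limits.

**Theorem 3.3. Consistency under Weak Assumption.** *Under Assumption 3.1, with probability one, $\widetilde v\to v$ and $\widetilde c\to c$ as $\min(N,M)\to\infty$.*

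*Proof.* The proof is in Appendix A. ∎

### 3.2. Asymptotic Normality

We now come to the main theorem. Define

$$\Lambda(t)=\tfrac12 f(t)\,\mathbb E[\tau_\theta^2\mid X=t].$$

We always take the continuously differentiable version of $\Lambda$, which exists by Lemma B.1. The constants in the limit are

$$\sigma_v=\frac{\sqrt{\alpha(1-\alpha)}}{f(v)},\qquad \mu_v=-\frac{\Lambda'(v)}{f(v)},\qquad \sigma_c=\frac{\sqrt{\operatorname{Var}[(X-v)^+]}}{1-\alpha},\qquad \mu_c=\frac{\Lambda(v)}{1-\alpha}.$$

Below, $Z$ is standard normal and $\Rightarrow$ denotes convergence in distribution.

**Theorem 3.4. Normality under Strong Assumption** [Zhu et al. 2020, Theorem 3.6]. *Let Assumption 3.2 hold, and let $(N,M)$ run through any sequence with $N,M\to\infty$. For $K\in[0,\infty)$, we have $N/M^2\to K^2$ if and only if*

$$\sqrt N(\widetilde v-v)\Rightarrow\sigma_vZ+K\mu_v\qquad\text{and}\qquad\sqrt N(\widetilde c-c)\Rightarrow\sigma_cZ+K\mu_c. \tag{3.1}$$

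*Moreover, if $N/M^2$ has no finite limit, then $\sqrt N(\widetilde c-c)$ has no limit law at all.*

*Proof.* The proof is in Appendix B. ∎

The idea is visible in (2.2). Its first relation turns any question about the law of $\widetilde v$ into one about the sample average $\widetilde F(t)$. Its second says that $\widetilde R$ is almost flat between $\widetilde v$ and $v$, so $\widetilde c$ can be replaced by the sample average $\widetilde R(v)$. To leading order, the inner noise changes only the means of these two averages, and one identity computes both changes.

**Remark 3.5.** Necessity concerns the pair of limits in (3.1). The same proof gives it for VaR alone when $\mu_v\ne0$, but it fails for VaR alone when $\mu_v=0$. For instance, let $h=\theta+\xi$ with independent standard normal terms, and let $\alpha=1/2$. Then $\Lambda=f/2$ and $\mu_v=0$. Passing to subsequences shows that $\sqrt N(\widetilde v-v)\Rightarrow\sigma_vZ$ whenever $N/M^2$ is bounded, even if it oscillates.

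## 4. Conclusion

The limit theorem for nested VaR and CVaR estimators follows from the ordinary CLT once the analysis is centered at the true VaR. The joint density of the mean response and the inner error enters only through Lemma B.1. Any other conditions that yield this lemma therefore yield Theorem 3.4 under the Weak Assumption. This may help with discrete responses, for which no joint density exists.

## APPENDIX

## A. Proof of Theorem 3.3

Let $D_m=\sup_{M\ge m}|\widehat H_M(\theta)-H(\theta)|$. Given $\theta$, the centered inner averages form a reverse martingale in $M$. Doob's $L^2$ maximal inequality therefore gives

$$\mathbb E D_m^2\le4\,\mathbb E\big(\widehat H_m(\theta)-H(\theta)\big)^2=4\tau^2/m .$$

Apply the strong law of large numbers to the i.i.d. copies of $D_m$, for each $m$. With probability one,

$$\limsup_{N,M\to\infty}\frac1N\sum_{i=1}^N|Y_i-X_i|\le\inf_m\mathbb E D_m=0 .$$

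Since $x\mapsto x^+$ is 1-Lipschitz, the strong law for $(X_i-t)^+$ now gives $\widetilde R(t)\to R(t)$ almost surely for each fixed $t$.

The derivative $R'=(F-\alpha)/(1-\alpha)$ is negative to the left of $v$ and positive to the right. Hence, for each rational $\varepsilon>0$, almost surely $\widetilde R(v\pm\varepsilon)>\widetilde R(v)$ for all large $N$ and $M$. By convexity, the minimizer $\widetilde v$ then lies within $\varepsilon$ of $v$. Thus $\widetilde v\to v$ almost surely. Finally, (2.2) gives $|\widetilde c-\widetilde R(v)|\le|\widetilde v-v|/(1-\alpha)$, so $\widetilde c\to R(v)=c$ almost surely. ∎

## B. Proof of Theorem 3.4

We need one lemma, which is proved in Appendix C.

**Lemma B.1.** *Under Assumption 3.2, $\Lambda$ has a continuously differentiable version, $\Lambda(v)>0$, and uniformly in $t$,*

$$\mathbb E(Y-t)^+=\mathbb E(X-t)^++\frac{\Lambda(t)}M+O(M^{-3/2}), \tag{B.1}$$

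$$\mathbb P(Y\le t)=F(t)+\frac{\Lambda'(t)}M+O(M^{-3/2}). \tag{B.2}$$

Suppose first that $\sqrt N/M\to\kappa\in[0,\infty]$, and put

$$\delta=\frac1{\sqrt N}+\frac1M,\qquad a=\lim\frac1{\sqrt N\,\delta}=\frac1{1+\kappa},\qquad b=\lim\frac1{M\delta}=1-a .$$

We claim that

$$\frac{\widetilde v-v}\delta\Rightarrow a\sigma_vZ+b\mu_v,\qquad\qquad\frac{\widetilde c-c}\delta\Rightarrow a\sigma_cZ+b\mu_c. \tag{B.3}$$

Both parts use the following observation. Let $W$ be a fixed square-integrable function of $X$. Let $U$ be a function of $Y$, possibly depending on $(N,M)$, with $\mathbb E(U-W)^2\to0$. Write $\bar U$ and $\bar W$ for their averages over the $N$ scenarios. Then $\sqrt N(\bar U-\mathbb EU)$ and $\sqrt N(\bar W-\mathbb EW)$ differ by a centered variable of variance $\operatorname{Var}(U-W)\to0$. The i.i.d. CLT for $\bar W$ therefore gives

$$\frac{\bar U-\mathbb EU}\delta\Rightarrow a\sqrt{\operatorname{Var}W}\;Z. \tag{B.4}$$

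**VaR.** Fix $z\in\mathbb R$ and let $t=v+z\delta$. Take $U=\mathbf 1\{Y\le t\}$ and $W=\mathbf 1\{X\le v\}$. By (2.1), $Y-t\to X-v$ in probability. Since $\mathbb P(X=v)=0$, it follows that $\mathbb E(U-W)^2\to0$. By (B.2) and $F(v)=\alpha$,

$$\frac{\mathbb EU-\alpha}\delta\to f(v)z+b\Lambda'(v)=f(v)\,(z-b\mu_v).$$

Add this to (B.4), where $\bar U=\widetilde F(t)$ and $\operatorname{Var}W=\alpha(1-\alpha)$. As $Z$ is symmetric,

$$\frac{\widetilde F(v+z\delta)-\alpha}{f(v)\,\delta}\Rightarrow z-(a\sigma_vZ+b\mu_v). \tag{B.5}$$

If $z$ is not an atom of $a\sigma_vZ+b\mu_v$, then (2.2) and (B.5) give

$$\mathbb P\Big(\frac{\widetilde v-v}\delta\le z\Big)=\mathbb P\big(\widetilde F(v+z\delta)\ge\alpha\big)\to\mathbb P(a\sigma_vZ+b\mu_v\le z).$$

This is the first half of (B.3).

**CVaR.** Take $U=(Y-v)^+/(1-\alpha)$ and $W=(X-v)^+/(1-\alpha)$. Then $\mathbb E(U-W)^2\to0$ by (2.1). Hence (B.4) and (B.1) give

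$$\frac{\widetilde R(v)-c}\delta=\frac{\bar U-\mathbb EU}\delta+\frac{\mathbb EU-\mathbb EW}\delta\Rightarrow a\sigma_cZ+b\mu_c .$$

For $t$ strictly between $\widetilde v$ and $v$, the value $\widetilde F(t)$ lies between $\alpha$ and $\widetilde F(v)$, by monotonicity and (2.2). Integrating $\widetilde R'$ over this interval gives

$$|\widetilde c-\widetilde R(v)|\le\frac{|\widetilde v-v|\;|\widetilde F(v)-\alpha|}{1-\alpha}=O_p(\delta^2).$$

Here the first factor is $O_p(\delta)$ by the VaR limit, and the second by (B.5) with $z=0$. Slutsky's lemma yields the second half of (B.3).

**Sufficiency.** If $\kappa<\infty$, multiply (B.3) by $\sqrt N\delta\to1+\kappa$. Since $(1+\kappa)a=1$ and $(1+\kappa)b=\kappa$, we obtain (3.1) with $K=\kappa$.

**Necessity.** Now take an arbitrary sequence along which $\sqrt N(\widetilde c-c)$ has a limit law. Let $\kappa\in[0,\infty]$ be any subsequential limit of $\sqrt N/M$, and apply (B.3) along that subsequence. Lemma B.1 gives $\mu_c>0$.

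If $\kappa=\infty$, then $(\widetilde c-c)/\delta\to\mu_c$ in probability while $\sqrt N\delta\to\infty$. This contradicts tightness of $\sqrt N(\widetilde c-c)$. So $\kappa$ is finite, and the limit law is that of $\sigma_cZ+\kappa\mu_c$, whose mean determines $\kappa$. All subsequential limits therefore agree, and $\sqrt N/M$ has a finite limit. If (3.1) holds, that limit is $K$. ∎

## C. Proof of Lemma B.1

Fix $t$. For $y\ne0$, the function

$$x\longmapsto(x+y-t)^+-(x-t)^+-y\,\mathbf 1\{x>t\}$$

vanishes outside the closed interval with endpoints $t$ and $t-y$. At $x=t-uy$ with $0<u<1$, it equals $(1-u)|y|$.

Evaluate it at $x=X$ and $y=\bar{\mathcal E}_M/\sqrt M$, so that $x+y=Y$, and take expectations. The term $y\,\mathbf 1\{x>t\}$ has mean zero by (2.1). Integrating against $p_M$ and substituting $x=t-uy$, with Jacobian $|y|$, gives the exact identity

$$\mathbb E(Y-t)^+-\mathbb E(X-t)^+=\frac{\Lambda_M(t)}M,\qquad \Lambda_M(t):=\int_{\mathbb R}\int_0^1(1-u)\,e^2\,p_M\Big(t-\frac{ue}{\sqrt M},\,e\Big)\,du\,de. \tag{C.1}$$

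Without the shift $ue/\sqrt M$, the double integral equals $\frac12\int e^2p_M(t,e)\,de$, which is a version of $\Lambda(t)$ by (2.1). Both integrals are continuously differentiable in $t$ under the integral sign, by dominated convergence with the bounds $e^2g_{0,M}$ and $e^2g_{1,M}$. This version of $\Lambda$ is continuous, so it does not depend on $M$. The mean value theorem, applied to the integrands, gives for $k=0,1$

$$\sup_t\big|\Lambda_M^{(k)}(t)-\Lambda^{(k)}(t)\big|\le\frac1{\sqrt M}\int|e|^3g_{k+1,M}(e)\,de=O(M^{-1/2}).$$

With $k=0$, (C.1) becomes (B.1). For any integrable $V$, the right derivative of $t\mapsto\mathbb E(V-t)^+$ is $\mathbb P(V\le t)-1$. So with $k=1$, the derivative of (C.1) becomes (B.2).

Finally, $\int p_M(t,e)\,de$ is continuous in $t$ by domination, and it equals $f(t)$ almost everywhere. Hence $\int p_M(v,e)\,de=f(v)>0$, which forces $\Lambda(v)=\frac12\int e^2p_M(v,e)\,de>0$. ∎
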